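\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\usepackage[hidelinks,breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\AtBeginDocument{\DontPrintSemicolon}

\title{A Short Proof of the Optimal Regret Rate\\ for Context-Lumpable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic contextual bandits with $K$ arms and $S$ contexts that fall into $r$ hidden blocks of identical mean rewards. \citet{lu2026} recently proved that expected regret $\widetilde O(\sqrt{r(S+K)T})$ is achievable for every context distribution. We give a short, self-contained proof through a different algorithm, with the slightly sharper bound $O(\sqrt{r(S+K)T\log(eS)\log(eT)})$.

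Each context keeps a champion arm and repeatedly tests it against a challenger. The challenger is drawn from a list of all $K$ arms together with the arms that the contexts currently hold. Every context that finds its block's optimal arm makes that arm easier for the others to draw, so the search cost of a block is a harmonic sum. The same proof covers adversarial context sequences, and it only needs the contexts of a block to share an optimal arm.
\end{abstract}

\section{Introduction}

A contextual bandit learner must choose an arm for each arriving context, and it sees the reward of the chosen arm alone. With $S$ unrelated contexts and $K$ arms, regret of order $\sqrt{SKT}$ over $T$ rounds is unavoidable \citep{lattimore2020}. One hopes to do better when many contexts behave alike, as the users of a recommender system often do.

\citet{lee2023} studied this question in the context-lumpable model, where the mean rewards depend on a context only through its membership in one of $r$ hidden blocks. They obtained regret $\widetilde O(\sqrt{r^3(S+K)T})$ and left open the gap to their lower bound of order $\sqrt{r(S+K)T}$. \citet{lu2026} closed the gap up to logarithmic factors. Their proof, the only one we know of, first treats nearly uniform context distributions. It uses phases, several accuracy levels within each phase, and a screening step that keeps a shared candidate set small. A second argument estimates the context distribution and groups the contexts by frequency. We reach the same rate without any of these components.

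\subsection{Our Results}

For every context distribution, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\le350\sqrt{r(S+K)T\log(eS)\log(eT)},
\]
and restarts remove the need to know $T$ (Theorem~\ref{thm:main}). The model, the noise condition and the learner's prior knowledge are those of \citet{lu2026}. We therefore recover the regret guarantees of their Theorems~1 and~2, although with our algorithm in place of theirs. The logarithmic factor in their proof of the general case is $\log^2(16SKr(T+1))$.

The first ingredient is a comparison of two arms with a random accuracy $u$, drawn uniformly from an interval of length one. The comparison uses about $u^{-2}$ samples and stops earlier if the winner is clear. Whatever the challenger, testing it adds only $\widetilde O(1)$ expected regret to that of playing the champion. A challenger that is better by $\Delta$ wins with probability at least of order $\Delta$, up to a logarithmic factor, unless $\Delta$ is negligible. A context's chance of making progress is thus proportional to the regret it is paying.

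The second ingredient is the source of the challengers: a list of length $K+2S$ that contains every arm, every current champion and every current challenger. Once a context starts a sufficiently accurate test of its block's optimal arm, it keeps a copy of that arm in the list for good. After $\ell-1$ contexts of the block have done so, the arm is drawn with probability at least $\ell/(K+2S)$. The search costs of the blocks then add up to a multiple of
\[
\sum_{b=1}^r\sum_{\ell=1}^{S}\frac{K+2S}{\ell}\le r(K+2S)\log(eS).
\]
This is the only place where the block structure is used.

The full proof consists of one Chernoff bound, a deterministic statement about two arms, and this harmonic sum. It invokes no earlier bandit result. It never uses the law of the contexts, so it also applies when an adversary chooses them (Corollary~\ref{cor:general}).

\subsection{Related Work}

\paragraph{Context-lumpable bandits.}
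The model goes back to the latent bandits of \citet{maillard2014}. The closest works are \citet{lee2023} and \citet{lu2026}, and we keep one idea from each. From the first we take the testing of random arms at many accuracies, with coarse tests more frequent than fine ones. From the second we take the early termination of a test against the incumbent arm, which limits the regret of exploration. We do not use the cross-context screening of arms that appears in both.

\paragraph{Collaborative search and gossip.}
Mixing uniform exploration with the imitation of a random peer is an idea of \citet{awerbuch2005}, who studied recommendation with noiseless binary preferences. Our list is a form of their rule, and our harmonic sum adapts their principle that each satisfied user speeds up the search of like-minded users. In stochastic bandits, \citet{chawla2020} spread good arms among agents by gossip. \citet{chawla2023} treated agents that face different bandits, with gap-dependent bounds for groups of comparable size that act in every round. Our contribution is to combine imitation with tests of random accuracy and to list the arms still under test. This gives a gap-free bound for any block sizes and any order of arrivals.

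\paragraph{Sequential comparisons.}
Our stopping rule is successive elimination \citep{evendar2006} on two arms. Champion--challenger schemes are familiar from bandits with limited memory \citep{assadi2020}. Starting a test of accuracy $\varepsilon$ with probability proportional to $\varepsilon$ is a device of \citet{auer2019} for non-stationary bandits, and our uniform draw of $u$ is a continuous version of it.

\paragraph{Few optimal arms.}
\citet{azizi2022} studied sequences of bandit tasks whose optimal arms lie in a small set. Section~\ref{sec:general} applies our bound to that problem.

\section{Notation and problem formulation}\label{sec:setting}

Logarithms are natural and $[n]=\{1,\ldots,n\}$. The contexts $[S]$ are partitioned into blocks $\mathcal B(1),\ldots,\mathcal B(r)$, where $1\le r\le\min\{S,K\}$. Arm $j\in[K]$ has mean reward $A(i,j)\in\mathbb R$ at context $i$, and contexts in one block have the same row $A(i,\cdot)$. In particular, each block $b$ has an arm $j_b^\star$ with
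\begin{equation}\label{eq:shared}
A(i,j_b^\star)=\max_{j\in[K]}A(i,j),\qquad i\in\mathcal B(b).
\end{equation}
We fix one such arm per block. Each row has span at most one:
\begin{equation}\label{eq:span}
|A(i,j)-A(i,j')|\le1,\qquad i\in[S],\ j,j'\in[K].
\end{equation}
Only $S$, $K$ and $r$ are given to the learner.

In round $t$, a context $i_t$ arrives from an unknown distribution $\nu$, independently of the past. Let $\mathcal F_t$ be generated by $i_t$ and by all contexts, arms, rewards and random draws of the learner in earlier rounds. The learner may make fresh draws, independent of $\mathcal F_t$. It then plays $j_t$ and observes $y_t=A(i_t,j_t)+\eta_t$, where
\begin{equation}\label{eq:noise}
\E\bigl[e^{\lambda\eta_t}\bigm|\mathcal F_t,\ \text{the draws of round }t\bigr]\le e^{\lambda^2/2},\qquad\lambda\in\mathbb R.
\end{equation}
Performance is measured by
\[
\Reg_T=\E\sum_{t=1}^T\Bigl(\max_{j\in[K]}A(i_t,j)-A(i_t,j_t)\Bigr).
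\]
We write $\widetilde O(\cdot)$ to suppress polylogarithmic factors.

\section{Regret under an Arbitrary Context Distribution}

\subsection{Online Algorithm}

Context $i$ holds a \emph{champion} $c_i$ and a \emph{challenger} $d_i$. The contexts interact only through the list
\[
\Lambda=(1,\ldots,K,\ c_1,\ldots,c_S,\ d_1,\ldots,d_S),
\]
which always shows the current values, repetitions included. Each context works in \emph{cycles} of three steps, given in Algorithm~\ref{alg:main}. A cycle starts whenever a context arrives and has none in progress. Every play uses one arrival of that context, and the cycle is paused between arrivals.

\paragraph{Parameter settings.}
Let
\[
Z=K+2S,\qquad D=rZ\log(eS),\qquad m=\bigl\lceil\sqrt{T/D}\,\bigr\rceil,\qquad\beta=\sqrt{12\log(eT)}.
\]

\begin{algorithm2e}[ht]
\caption{One cycle of context $i$ (initially $c_i=d_i=1$ for all $i$)}\label{alg:main}
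\textbf{Step 1. Draw}\;
Set $d_i$ to the entry at a uniformly random position of $\Lambda$\;
Independently draw $u\sim\operatorname{Unif}[1/m,\,1+1/m]$\;
\textbf{Step 2. Exploit}\;
Play $c_i$ for $m$ arrivals\;
\textbf{Step 3. Compare}\;
$X\leftarrow0$\;
\For{$n=1,\ldots,\lceil u^{-2}\rceil$}{
Play $d_i$ and observe $y$; then play $c_i$ and observe $y'$\;
$X\leftarrow X+y-y'$\;
\lIf{$X>\beta\sqrt n$}{$c_i\leftarrow d_i$ and end the cycle}
\lIf{$X<-\beta\sqrt n$}{end the cycle}
}
\end{algorithm2e}

\textbf{Step 1.} The challenger enters the list as soon as it is drawn. Other contexts can therefore copy it even if context $i$ is rare and never finishes its test.

\textbf{Step 2.} These plays space out the tests, so that at most $S+T/m$ of them are ever started.

\textbf{Step 3.} The two arms are played in pairs until one is significantly ahead or the budget runs out. The champion can change only at the end of a cycle.

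\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
For every context-lumpable bandit, every context distribution and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\Reg_T\le350\sqrt{r(S+K)T\log(eS)\log(eT)}.
\]
Running fresh copies with horizons $1,2,4,\ldots$ in succession requires no knowledge of $T$ and satisfies the same bound with $1200$ in place of $350$.
\end{theorem}

\textbf{Proof sketch.} Suppose a cycle starts with a champion whose gap is $\Delta$. Its expected length is $O(m)$ and its challenger adds $O(\beta)$ expected regret (Lemma~\ref{lem:compare}), so the cycle costs $O(m\Delta+\beta)$. If the block's optimal arm occurs $k$ times in the list, then with probability about $(k/Z)\cdot\Delta/(2\beta)$ the cycle draws that arm together with a budget large enough for it to win. Each such draw secures one more copy of the arm. Apart from $O(\beta/m)$ per cycle, the gaps of all cycles therefore sum to $O(\beta D)$ in expectation (Lemma~\ref{lem:spread}). The regret is $O(\beta(mD+T/m))$, and $m$ balances the two terms. Appendix~\ref{app:proof} contains the complete argument.

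\section{General Context Sequences}\label{sec:general}

Appendix~\ref{app:proof} uses no property of the environment other than \eqref{eq:shared}--\eqref{eq:noise}. It therefore also proves the following.

\begin{corollary}\label{cor:general}
Theorem~\ref{thm:main} remains true if each $i_t$ is chosen by an adversary who sees all earlier rounds, and if equality of the rows within blocks is weakened to \eqref{eq:shared}.
\end{corollary}

For example, take $S$ stochastic bandit tasks that are fixed in advance and presented one after another, each for a known number $\tau$ of rounds. Suppose some set of $r$ arms contains an optimal arm of every task. Treating the tasks as contexts gives regret $\widetilde O(S\sqrt{r\tau}+\sqrt{rKS\tau})$. \citet{azizi2022} state this rate under the additional assumption that the optimal arms can be identified within each task.

\section{Conclusions and Future Directions}

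Regret $\widetilde O(\sqrt{r(S+K)T})$ can be achieved by letting contexts copy arms from one another and test them locally. No reward is ever compared across contexts. The algorithm stores $O(S)$ numbers and performs $O(1)$ operations per round.

We do not know whether the factor $\sqrt{\log(eS)\log(eT)}$ can be removed. It would also be interesting to compete with the best set of $r$ arms when no such set is optimal for every context. Our argument does not cover that case, because a context could then abandon a comparator arm for a better one.

\section*{AI Disclosure}
This paper, including its algorithm and proofs, was produced by Claude, an AI system made by Anthropic.

\appendix
\section{Arbitrary Context Distributions and Sequences}\label{app:proof}

Only rounds $1,\ldots,T$ are considered, so the last cycle of a context may be unfinished. We name each cycle by the round in which it starts, and write $\mathcal C\subseteq[T]$ for the set of cycles. A finished cycle occupies at least $m$ rounds, so
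\begin{equation}\label{eq:count}
|\mathcal C|\le S+T/m.
\end{equation}
Consider a cycle $s\in\mathcal C$ with initial champion $c$ and challenger $d$. Let $u_s$ be its value of $u$, and put
\[
\Delta_s=\max_jA(i_s,j)-A(i_s,c)\in[0,1],\qquad
\delta_s=A(i_s,d)-A(i_s,c)\in[-1,1].
\]
Let $N_s$ be the number of pairs it begins in Step~3, and let $X_{s,n}$ be the value of $X$ after its $n$th pair. The event $\{s\in\mathcal C\}$, the gap $\Delta_s$ and the list just before the draw are determined by $\mathcal F_s$. Given $\mathcal F_s$, the challenger and $u_s$ are independent.

\subsection{Lemmas}

Let $\Omega$ be the event that
\[
|X_{s,n}-n\delta_s|\le\beta\sqrt n
\]
for every cycle $s$ and every pair $n$ that it completes.

\begin{lemma}\label{lem:event}
$\Pr(\Omega^c)\le1/T$.
\end{lemma}

\begin{lemma}\label{lem:compare}
On $\Omega$, every cycle $s$ has the following properties.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
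\item The champion is replaced only if $\delta_s>0$.
\item If $\delta_s>2\beta u_s$ and the cycle finishes, the challenger becomes the champion.
\item $N_s|\delta_s|\le1+\min\{|\delta_s|u_s^{-2},\,4\beta^2/|\delta_s|\}$, where the minimum is $0$ if $\delta_s=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:spread}
$\displaystyle\E\sum_{s\in\mathcal C}\Bigl(\Delta_s-\frac{2\beta}m\Bigr)\le4\beta D$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Cycle $s$ has at most $m+2\lceil u_s^{-2}\rceil$ rounds. Its $N_s$ challenger plays have regret $\Delta_s-\delta_s$ each, and its other plays have regret $\Delta_s$ each. By Lemma~\ref{lem:compare}(iii), its total regret on $\Omega$ is at most
\[
R_s=(m+2+2u_s^{-2})\Delta_s+1+\min\{|\delta_s|u_s^{-2},\,4\beta^2/|\delta_s|\}.
\]
Each $R_s$ is nonnegative on the whole sample space. On $\Omega^c$, the regret of all $T$ rounds is at most $T$ by \eqref{eq:span}. Lemma~\ref{lem:event} thus gives
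\[
\Reg_T\le1+\E\sum_{s\in\mathcal C}R_s.
\]

Given $\mathcal F_s$ and the challenger, $u_s$ has density one on $[1/m,1+1/m]$. Moreover,
\[
\int_{1/m}^\infty\frac{du}{u^2}=m,\qquad
\int_0^\infty\min\Bigl\{\frac x{u^2},\frac{4\beta^2}x\Bigr\}\,du=4\beta\quad(x>0),
\]
where the second integral is computed by splitting at $u=x/(2\beta)$. Since $m,\beta\ge1$, on $\{s\in\mathcal C\}$ we have
\[
\E[R_s\mid\mathcal F_s]\le(3m+2)\Delta_s+1+4\beta\le5m\Bigl(\Delta_s-\frac{2\beta}m\Bigr)+15\beta.
\]
Summing over $s$ with Lemma~\ref{lem:spread} and \eqref{eq:count} yields
\begin{equation}\label{eq:final}
\Reg_T\le1+20\beta mD+15\beta(S+T/m).
\end{equation}

If $T\ge D$, then $mD\le2\sqrt{DT}$, $T/m\le\sqrt{DT}$ and $1\le S\le D\le\sqrt{DT}$, so \eqref{eq:final} gives $\Reg_T\le71\beta\sqrt{DT}$. If $T<D$, the same bound follows from $\Reg_T\le T\le\sqrt{DT}$. This proves the first claim, because $D\le2r(S+K)\log(eS)$ and $71\sqrt{24}<350$.

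For the second claim, let the copy that is active in round $T$ run to its end, which cannot decrease the regret. Every copy used has a horizon $2^p\le T$, and the first claim applies to it conditionally on the earlier rounds. Finally,
\[
350\sum_{p\ge0:\,2^p\le T}2^{p/2}\le\frac{350\sqrt T}{1-2^{-1/2}}\le1200\sqrt T.
\tag*{$\square$}
\]

\subsection{Proofs of the Lemmas}

\paragraph{Proof of Lemma~\ref{lem:event}.}
Fix $s\in[T]$ and $1\le n\le T/2$. If a cycle starts in round $s$, set $\sigma_t=1$ in the challenger rounds of its first $n$ pairs and $\sigma_t=-1$ in the champion rounds of those pairs. In all other cases set $\sigma_t=0$. Then $\sigma_t$ is known before $y_t$ is observed, and $\sum_t\sigma_t^2\le2n$. The sum $Y=\sum_{t=1}^T\sigma_t\eta_t$ equals $X_{s,n}-n\delta_s$ whenever pair $n$ is completed. Applying \eqref{eq:noise} round by round gives
\[
\E e^{\lambda Y-\lambda^2n}\le\E\exp\Bigl(\sum_{t=1}^T\bigl(\lambda\sigma_t\eta_t-\lambda^2\sigma_t^2/2\bigr)\Bigr)\le1.
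\]
Markov's inequality with $\lambda=\pm\beta/(2\sqrt n)$ shows that
\[
\Pr(|Y|>\beta\sqrt n)\le2e^{-\beta^2/4}=2(eT)^{-3}.
\]
A union bound over the at most $T^2/2$ choices of $(s,n)$ completes the proof.\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:compare}.}
(i) A replacement after pair $n$ implies $n\delta_s\ge X_{s,n}-\beta\sqrt n>0$.

(ii) Every completed pair has $X_{s,n}\ge n\delta_s-\beta\sqrt n>-\beta\sqrt n$, so the lower threshold is never crossed. If the last permitted pair $n=\lceil u_s^{-2}\rceil$ is completed, then $\sqrt n\,\delta_s\ge\delta_s/u_s>2\beta$, and hence $X_{s,n}>\beta\sqrt n$. The cycle can therefore finish only with a replacement.

(iii) The claim is immediate if $N_s\le1$ or $\delta_s=0$. Otherwise the cycle continued after pair $n=N_s-1$. Thus $n\le u_s^{-2}$ and $n|\delta_s|\le|X_{s,n}|+\beta\sqrt n\le2\beta\sqrt n$. It follows that $N_s\le1+\min\{u_s^{-2},4\beta^2/\delta_s^2\}$. Multiply by $|\delta_s|$ and use $|\delta_s|\le1$.\hfill$\square$

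\paragraph{Proof of Lemma~\ref{lem:spread}.}
Consider a cycle $s$ with $i_s\in\mathcal B(b)$. Let $k_s\ge1$ be the number of occurrences of $j_b^\star$ in $\Lambda$ just before its draw. Call the cycle a \emph{hit} if its challenger is $j_b^\star$ and $2\beta u_s<\Delta_s$. The two draws are independent and $\Delta_s/(2\beta)\le1$, so on $\{s\in\mathcal C\}$,
\[
\Pr(s\text{ is a hit}\mid\mathcal F_s)\ge\frac{k_s}Z\Bigl(\frac{\Delta_s}{2\beta}-\frac1m\Bigr).
\]
Since $k_s$ is determined by $\mathcal F_s$, we may multiply by $2\beta Z/k_s$, take expectations and sum over $s$:
\begin{equation}\label{eq:hits}
\E\sum_{s\in\mathcal C}\Bigl(\Delta_s-\frac{2\beta}m\Bigr)\le2\beta Z\;\E\sum_{\text{hits }s}\frac1{k_s}.
\end{equation}

We bound the last sum pathwise. Suppose $\Omega$ holds, and let $s$ be a hit at a context $i\in\mathcal B(b)$. By \eqref{eq:shared}, $\delta_s=\Delta_s>2\beta u_s$. While this cycle lasts, $d_i=j_b^\star$. If it finishes, then $c_i$ becomes $j_b^\star$ by Lemma~\ref{lem:compare}(ii), and $c_i$ never changes again by Lemma~\ref{lem:compare}(i). So context $i$ supplies a copy of $j_b^\star$ to the list at all times after the draw. It also has no further hit, because its later cycles have gap zero.

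The hits of block $b$ therefore occur at distinct contexts. Just before the $\ell$th of them, in order of starting round, the list contains the fixed entry $j_b^\star$ and a copy from each of the $\ell-1$ earlier hits. That hit thus has $k_s\ge\ell$. Consequently, on $\Omega$,
\[
\sum_{\text{hits }s}\frac1{k_s}\le\sum_{b=1}^r\sum_{\ell=1}^{|\mathcal B(b)|}\frac1\ell\le r\log(eS).
\]
On $\Omega^c$ the sum is at most $T$. By Lemma~\ref{lem:event}, the right side of \eqref{eq:hits} is at most $2\beta Z(r\log(eS)+1)\le4\beta D$.\hfill$\square$

\end{document}
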